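# EXACT CONSTANTS FOR THE UNIFORM EMPIRICAL PROCESS INDEXED BY POINTS AND INTERVALS IN HIGH DIMENSION

Claude

*Autonomous unpublished manuscript*

The empirical process of $n$ independent uniform observations in the $d$-dimensional cube is indexed by "points" (boxes anchored at the origin) and by "intervals" (all axis-parallel boxes). When $d\to\infty$ and $n/d\to\infty$, its supremum is shown to be asymptotic in probability to $\kappa\sqrt d$ for points and to $\kappa\sqrt{2d}$ for intervals. The constant $\kappa$ is given by a Parisi variational formula, and $1/2\le\kappa^2<2/e$. The limit is also found when each box is weighted by a nonnegative, bounded, continuous function of its volume. For intervals of volume at least $a\to0$, the standardized supremum is determined uniformly in $d$, provided $na$ is at least of order $\log(1/a)+2d\log\log(1/a)$. These results give the exact asymptotic star discrepancy of a high-dimensional random sample. We also show that the largest empty box has volume asymptotic to $n^{-1}[\log n+2d\log\log(n/d)]$ whenever $n/d\to\infty$.

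*Key words and phrases.* Kolmogorov–Smirnov statistic, Brownian sheet, Parisi formula, star discrepancy, dispersion.

## 1. The main results.

Take independent observations $\xi_1,\dots,\xi_n$ from the uniform distribution on $(0,1]^d$. Write $\Gamma_n$ for their empirical measure and $|C|$ for the volume of $C$, and put

$$U_n(C)\equiv n^{1/2}[\Gamma_n(C)-|C|].\tag{1.1}$$

We index $U_n$ by two classes of subsets of the cube,

$$\mathscr C_1\equiv\Big\{\prod_{i=1}^d(0,t_i]\Big\}\quad\text{and}\quad\mathscr C_2\equiv\Big\{\prod_{i=1}^d(s_i,t_i]\Big\}.\tag{1.2}$$

Following Shorack and Wellner (1982), who treated $d=1$, we call them *points* and *intervals*. The class $\mathscr C_r$ has Vapnik–Chervonenkis (VC) dimension $rd$. Let $\mathscr C_r(a)\equiv\{C\in\mathscr C_r:|C|\ge a\}$ and $\|f\|_{\mathscr A}\equiv\sup_{C\in\mathscr A}|f(C)|$. Let $W$ be white noise on the cube, so that $U(C)\equiv W(C)-|C|W((0,1]^d)$ is the weak limit of $U_n$ for fixed $d$. The letter $K$ denotes absolute constants, and $d$ may depend on $n$.

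It is known that

$$K^{-1}\sqrt d\le E\|U_n\|_{\mathscr C_r}\le K\sqrt d\quad\text{for }n\ge d;\tag{1.3}$$

see Heinrich, Novak, Wasilkowski and Woźniakowski (2001) for the upper bound and Doerr (2014) for the lower. To our knowledge, it was not known whether $d^{-1/2}E\|U\|_{\mathscr C_r}$ even converges. We show that it does, identify the limit, and show that $U_n$ has the same limit as soon as $n/d\to\infty$.

**The constant.** Let $\mathscr Z$ be the set of step functions $\zeta$ on $(0,1]$ of the form

$$\zeta=\zeta_j\text{ on }(v_{j-1},v_j],\qquad 0=v_0<\dots<v_p=1,\quad 0=\zeta_1<\dots<\zeta_p.$$

Given $\zeta$, write a standard Brownian motion as $B=B_1+\dots+B_p$, where the $B_j$ are independent Brownian motions with variance parameters $v_j-v_{j-1}$. For a functional $F$ of $B$, set $F_p\equiv F$ and

$$F_{j-1}\equiv\zeta_j^{-1}\log E_j\exp(\zeta_jF_j)\quad(j=p,\dots,2),\qquad\mathscr E_\zeta F\equiv EF_1,\tag{1.4}$$

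where $E_j$ integrates out $B_j$. With $\bar\zeta\equiv\int_0^1\zeta$, let

$$\Phi(\zeta,\lambda)\equiv\mathscr E_\zeta\sup_{s\ge0}\big[B(s)-(\lambda+\bar\zeta/2)s\big],\qquad J(\zeta)\equiv\frac12\int_0^1\zeta(v)\log\frac1v\,dv.\tag{1.5}$$

Finally define

$$g(m)\equiv\inf\{\lambda m+\Phi(\zeta,\lambda)+J(\zeta):\lambda>0,\ \zeta\in\mathscr Z\}\quad\text{for }m\ge0,\tag{1.6}$$

$$G(t)\equiv t^{1/2}g(\log(1/t)),\qquad G(0)\equiv0,\qquad\kappa\equiv\sup_{0\le t\le1}G(t).\tag{1.7}$$

**Limit theorems for points and intervals.**

THEOREM 1.1. *Suppose that $d\to\infty$ and $n/d\to\infty$. Let $r\in\{1,2\}$ and let $w\ge0$ be continuous on $[0,1]$. Then, for either sign,*

$$\frac1{\sqrt{rd}}\sup_{C\in\mathscr C_r}\pm w(|C|)U_n(C)\to\max_{0\le t\le1}w(t)G(t)\quad\textit{in }L^2.\tag{1.8}$$

*In particular,*

$$\|U_n\|_{\mathscr C_r}/\sqrt{rd}\to\kappa\quad\textit{in }L^2,\tag{1.9}$$

*and for each fixed $0<a<1$,*

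$$\frac1{\sqrt{rd}}\sup_{C\in\mathscr C_r(a)}\frac{|U_n(C)|}{|C|^{1/2}}\to g(\log(1/a))\quad\textit{in }L^2.\tag{1.10}$$

For $r=1$, (1.9) describes the Kolmogorov–Smirnov statistic of any distribution with independent continuous marginals.

PROPOSITION 1.1. *The function $g$ is continuous, concave and strictly increasing. Moreover*

$$\sqrt{2(1-e^{-m})}\le g(m)<\sqrt{2m}\quad\textit{for }m>0,\tag{1.11}$$

$$g(m)\sim\sqrt{2\log m}\quad\textit{as }m\to\infty.\tag{1.12}$$

*Consequently $G$ is continuous, and*

$$0.707<\sqrt{1/2}\le\kappa<\sqrt{2/e}<0.858.\tag{1.13}$$

REMARK ON (1.6). To attain the supremum to first order, it is enough to move each face of the cube inward by an amount of order $1/d$. The correlation of two such boxes is essentially a function of the average difference of their displacements. Thus the standardized Brownian sheet is a mean-field spin glass with one unbounded spin for each movable face. There are $d$ such faces for points and $2d$ for intervals, which explains the factor $\sqrt r$.

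The one deep result we quote is the Parisi formula for finitely many spin values, stated as (3.4). A Parisi constant governs the extremal cuts of sparse random graphs in a similar way (Dembo, Montanari and Sen, 2017). For zero temperature formulas with Ising spins, see Auffinger and Chen (2017).

REMARK ON (1.12). This says that $G(t)\sim[2t\log\log(1/t)]^{1/2}$ as $t\downarrow0$. So $G$ continues the boundary of the local law of the iterated logarithm to all of $[0,1]$.

**An inequality.** For the Brownian sheet, $g$ also gives a bound that is valid in every dimension.

INEQUALITY 1.1. *For all $d\ge1$, $0<a<1$ and $x\ge0$,*

$$P\Big(\sup_{C\in\mathscr C_1(a)}\frac{W(C)}{|C|^{1/2}}\ge g(\log(1/a))\sqrt d+x\Big)\le e^{-x^2/2}.\tag{1.14}$$

*For no $a$ can $g(\log(1/a))$ be replaced by a smaller number.*

**Short intervals.** When the volume tends to zero, the answer is explicit and needs no condition on the growth of $d$ beyond the one stated below. Let

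$$h(x)\equiv x(\log x-1)+1,\qquad\psi(x)\equiv2h(1+x)/x^2,\qquad\psi(0)\equiv1.$$

For $0<c\le\infty$ let $b_c$ be the positive root of $b^2\psi(b/\sqrt c)=2$; thus $b_\infty=\sqrt2$. Put

$$H(d,a)\equiv\log(1/a)+2d\log\log(1/a).\tag{1.15}$$

THEOREM 1.2. *Let $d=d_n$ be any sequence. If $a=a_n\to0$ and $na/H(d,a)\to c\in(0,\infty]$, then*

$$\sup_{C\in\mathscr C_2(a)}\frac{|U_n(C)|}{(|C|\,H(d,a))^{1/2}}\to_p b_c.\tag{1.16}$$

For $d=1$ and $a=cn^{-1}\log n$, Shorack and Wellner (1982, Theorem 1.3) proved that the left side is a.s. bounded. The one-dimensional constants are due to Stute (1982) and Mason, Shorack and Wellner (1983). For fixed $d$, see also Alexander (1987). What is new in (1.16) is the uniformity in $d$, and with it the second term of (1.15).

We have no closed form for $\kappa$, and we do not treat the case in which $n/d$ stays bounded.

## 2. Two applications.

The *star discrepancy* of the sample is $D_n^*\equiv n^{-1/2}\|U_n\|_{\mathscr C_1}$. By (1.3), there are point sets with star discrepancy at most $K\sqrt{d/n}$. Using random points, Aistleitner (2011) obtained $K=10$, and Gnewuch, Pasing and Weiß (2021) obtained $K<2.5$; their bounds hold for all $n$ and $d$. The difficulty of determining the expected discrepancy exactly is discussed by Dick, Hinrichs and Pillichshammer (2015, Section 5.2). The following is immediate from (1.9).

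COROLLARY 2.1. *If $d\to\infty$ and $n/d\to\infty$, then $ED_n^*\sim\kappa\sqrt{d/n}$. If $d\to\infty$, $\varepsilon\to0$ and $n\sim\alpha d/\varepsilon^2$ with $\alpha>0$, then*

$$P(D_n^*\le\varepsilon)\to\begin{cases}1&\textit{if }\alpha>\kappa^2,\\0&\textit{if }\alpha<\kappa^2.\end{cases}\tag{2.1}$$

The *dispersion* $\Delta_n$ is the largest volume of an open box in the cube that contains no observation. For $d=1$ it is the maximal spacing. For $n>d$, Hinrichs, Krieg, Kunsch and Rudolf (2020) placed $nE\Delta_n$ between constant multiples of $\log n+d$ and $d\log(en/d)$. Litvak and Livshyts (2022) showed that $K\varepsilon^{-1}[\log(1/\varepsilon)+d\log\log(8/\varepsilon)]$ random points have dispersion at most $\varepsilon$ with high probability. We show that the iterated logarithm is necessary for random points, and we find both constants.

THEOREM 2.1. *For any sequence $d=d_n$ with $n/d\to\infty$,*

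$$\frac{n\Delta_n}{\log n+2d\log\log(n/d)}\to1\quad\textit{in }L^1.\tag{2.2}$$

The proof is at the end of Section 4.

## 3. Proof of the Gaussian results.

The aim of this section is the following.

PROPOSITION 3.1. *For $r\in\{1,2\}$ and $m>0$,*

$$\frac1{\sqrt{rd}}\,E\sup_{C\in\mathscr C_r(e^{-m})}\frac{W(C)}{|C|^{1/2}}\to g(m)\quad\textit{as }d\to\infty.\tag{3.1}$$

*For $r=1$, the left side is at most $g(m)$ for every $d$.*

Let $X_N$ be the centered Gaussian field on $[0,\infty)^N$ with

$$EX_N(s)X_N(s')=N\exp\big(-\|s-s'\|_1/2N\big).\tag{3.2}$$

In dimension $N$ it is realized by $\sqrt N\,W(C)/|C|^{1/2}$, with $C=\prod(0,e^{-s_i/N}]$. Let $S_k\equiv2^{-k}\mathbb Z\cap[0,k]$ and $S_\infty\equiv[0,\infty)$, and set

$$M_N(k,m)\equiv E\sup\{X_N(s):s\in S_k^N,\ \|s\|_1\le Nm\}.$$

All suprema below can be taken over countable sets. The first lemma uses the superadditivity idea of Guerra and Toninelli (2002).

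LEMMA 3.1. *For $1\le k\le\infty$, the limit $g_k(m)\equiv\lim_NM_N(k,m)/N$ exists and equals $\sup_NM_N(k,m)/N$. For finite $k$, the function $g_k$ is finite, concave and nondecreasing, and for $\lambda>0$*

$$e_k(\lambda)\equiv\lim_N\frac1NE\max_{s\in S_k^N}\big[X_N(s)-\lambda\|s\|_1\big]=\sup_{m\ge0}\,[g_k(m)-\lambda m].\tag{3.3}$$

PROOF. Let $N=N_1+N_2$. Compare $X_N$ with the sum of independent fields $X_{N_1}$ and $X_{N_2}$ acting on the two groups of coordinates. Both have variance $N$. By convexity of the exponential, $X_N$ has the smaller covariances. Slepian's inequality therefore gives

$$M_N(k,m)\ge M_{N_1}(k,m_1)+M_{N_2}(k,m_2)\quad\text{if }Nm=N_1m_1+N_2m_2.$$

Taking $m_1=m_2$ gives the limit, by Fekete's lemma. Taking $N_1=N_2$ gives midpoint concavity. For finite $k$, the function $g_k$ is nondecreasing and bounded by $(2\log\#S_k)^{1/2}$, so it is concave.

The lower bound in (3.3) is clear. For the upper bound, split $S_k^N$ according to the $O(N)$ possible values of $\|s\|_1$. The expected maximum over each part is at most $N\sup_m[g_k(m)-\lambda m]$. By Gaussian concentration, maximizing over the parts adds only $O(\sqrt{N\log N})$. $\square$

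The next two lemmas reduce unbounded continuous spins to spins in $S_k$. They will be applied both to the sheet and to the functional $\Phi$.

LEMMA 3.2. *Let $(A_\alpha)$ and $(D_\alpha)$ be independent countable families, the second centered Gaussian with variances at most $\sigma^2/4$. If both suprema in*

$$Y\equiv\sup_\alpha(A_\alpha+D_\alpha)-\sup_\alpha(A_\alpha-D_\alpha)$$

*are a.s. finite, then $Ee^{\theta Y}\le e^{\theta^2\sigma^2/2}$ for all real $\theta$.*

PROOF. For finite families, condition on $(A_\alpha)$. Then $Y$ is an odd, $\sigma$-Lipschitz function of a standard Gaussian vector, and Gaussian concentration applies. Fatou's lemma gives the general case. $\square$

LEMMA 3.3. *Let $r\in\{1,2\}$, $M\ge rk$ and $T\equiv\{s\in[0,\infty)^r:\|s\|_1\le M\}$. Suppose that a process $Y$ on $T$ satisfies*

$$E\exp\big(\theta[Y(s)-Y(s')]\big)\le\exp\big(b\theta^2\|s-s'\|_1/2\big)\quad\textit{for all }\theta,s,s'.$$

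*Let $\pi$ be $b$-Lipschitz for $\|\cdot\|_1$, with $\pi(0)=0$ and $\pi(s)\ge\|s\|_1$. Then for $\lambda>0$*

$$E\Big[\sup_T(Y-\lambda\pi)-\max_{S_k^r}(Y-\lambda\pi)\Big]\le\eta_k(b,\lambda)\equiv K\Big(\sqrt{bk2^{-k}}+\lambda b2^{-k}+\frac{b^2}{\lambda^3k}\Big).$$

PROOF. By chaining, the oscillation $\omega$ of $Y$ on the part of $T$ in a cube of side $x$ satisfies

$$P(\omega>Ku\sqrt{bx})\le Ke^{-u^2}\quad\text{for }u\ge0.$$

Apply this to the $(k2^k)^r$ grid cubes in $[0,k]^r$. The first two terms of $\eta_k$ then bound the contribution of $[0,k]^r$.

Every other $s$ satisfies $x\le\|s\|_1\le2x$ for some $x=2^jk$ with $j\ge0$. Compare such $s$ with the point $0$. If $\omega$ is the oscillation on $[0,2x]^r$, their contribution is at most

$$E(\omega-\lambda x)^+\le E\omega^4/(\lambda x)^3\le Kb^2/(\lambda^3x).$$

Now sum over $j$. $\square$

THE PARISI FORMULA. *Let $\Sigma\subset\mathbb R^D$ be a finite set of vectors of squared length $Q>0$, let $\varphi$ be a real function on $\Sigma$, and let $f(x)=Ae^x$ with $A>0$. Let $Y_N$ be centered Gaussian on $\Sigma^N$ with covariance $Nf(N^{-1}\sum_i\tau_i\cdot\tau_i')$. Then*

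$$\lim_N\frac1NE\log\sum_{\tau\in\Sigma^N}e^{Y_N(\tau)+\sum_i\varphi(\tau_i)}=\inf\Big\{EP_0-\frac12\sum_{j=1}^px_j\int_{q_{j-1}}^{q_j}qf''(q)\,dq\Big\}.\tag{3.4}$$

*The infimum is over $p\ge1$, $0=q_0<\dots<q_p=Q$ and $0\le x_1<\dots<x_p\le1$. Here $z_0,\dots,z_p$ are independent centered Gaussian vectors in $\mathbb R^D$, with covariance $f'(0)I$ for $z_0$ and $[f'(q_j)-f'(q_{j-1})]I$ for $z_j$, and*

$$P_p\equiv\log\sum_{\tau\in\Sigma}e^{\varphi(\tau)+(z_0+\dots+z_p)\cdot\tau},\qquad P_{j-1}\equiv x_j^{-1}\log E_{z_j}e^{x_jP_j},$$

*with $P_0\equiv E_{z_1}P_1$ if $x_1=0$.*

For Ising spins the formula is due to Guerra (2003) and Talagrand (2006), and for general mixtures to Panchenko (2013). Panchenko (2018) extended it to vector spins. The statement above is the case $R\mapsto f(\operatorname{tr}R)$ of the formula for convex vector models in Chen and Mourrat (2025, Theorem 1.1 and Section 8). Their order parameter is a path of matrices. In this case only its trace enters, their self-overlap correction is constant, and cutting the trace off at $Q$ does not increase the functional.

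LEMMA 3.4. *For $\lambda>0$, as $k\to\infty$,*

$$e_k(\lambda)\uparrow e(\lambda)\equiv\inf_{\zeta\in\mathscr Z}[\Phi(\zeta,\lambda)+J(\zeta)].$$

*Moreover $g_k(m)\uparrow g(m)$ for $m>0$.*

PROOF. Let $\Phi_S$ be defined as $\Phi$ is, with the supremum restricted to $S$. Suppose that $S\subset[0,M]$.

By the Cameron–Martin formula, the factor $\exp(-\zeta_jB_j(M)/2)$ gives $B_j$ the drift $-\zeta_j(v_j-v_{j-1})/2$ on $[0,M]$. It also adds $\zeta_j(v_j-v_{j-1})M/8$ at the $j$th step of (1.4). Hence

$$\mathscr E_\zeta\sup_{s\in S}\big[B(s)-B(M)/2-\lambda s\big]=\Phi_S(\zeta,\lambda)+\bar\zeta M/8.\tag{a}$$

We first compute $e_k$. Represent $s\in S_k$ by the vector $\tau(s)\in\mathbb R^{k2^k}$ whose $j$th coordinate is $2^{-k/2-1}$ if $j2^{-k}\le s$ and $-2^{-k/2-1}$ otherwise. Then

$$\tau(s)\cdot\tau(s')=Q-|s-s'|/2,\qquad Q\equiv k/4.$$

So (3.4) applies to $\beta X_N$, with $f(x)=\beta^2e^{x-Q}$ and $\varphi(\tau(s))=-\beta\lambda s$.

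Substitute $v=e^{q-Q}$. Let $\zeta$ equal $\beta x_j$ on the image of $(q_{j-1},q_j]$ and $0$ on $(0,e^{-Q}]$. Then $(z_0+\dots+z_p)\cdot\tau(s)$ becomes $\beta[B(s)-B(k)/2]$, and the subtracted term in (3.4) becomes

$$\frac\beta2\int_0^1\zeta(v)(Q+\log v)\,dv=\beta\big[\bar\zeta k/8-J(\zeta)\big].$$

Divide (3.4) by $\beta$. On each side, replacing the logarithm of a sum by its largest exponent costs at most $\beta^{-1}\log\#S_k$. Using (a) with $M=k$ and letting $\beta\to\infty$, we obtain

$$e_k(\lambda)=\inf\{\Phi_{S_k}(\zeta,\lambda)+J(\zeta):\zeta\in\mathscr Z,\ \zeta=0\text{ on }(0,e^{-k/4}]\}.\tag{b}$$

We next show that, uniformly in $\zeta$,

$$0\le\Phi(\zeta,\lambda)-\Phi_{S_k}(\zeta,\lambda)\le\eta_k(1,\lambda).\tag{c}$$

For this we use Ruelle's cascade (see Panchenko, 2013, Chapter 2). Form a tree with generations $1,\dots,p$, whose root carries a copy of $B_1$. The children of each vertex of generation $j-1$ carry the points of an independent Poisson process with intensity $\zeta_je^{-\zeta_jx}dx$, together with independent copies of $B_j$. For a leaf $\alpha$, let $u_\alpha$ and $B_\alpha$ be the sums of the points and of the Brownian motions along its ancestral line.

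If the points $x_i$ of such a Poisson process have iid marks $Z_i$, then $\max(x_i+Z_i)$ is distributed as $\max x_i+\zeta_j^{-1}\log Ee^{\zeta_jZ_1}$. Also, $\max x_i$ has a finite exponential moment of order $\zeta_{j-1}<\zeta_j$. Induction from the leaves therefore gives

$$\mathscr E_\zeta F=E\sup_\alpha[u_\alpha+F(B_\alpha)]-E\sup_\alpha u_\alpha$$

whenever $F(B)$ has all exponential moments. In view of (a), for $S\subset[0,M]$,

$$\Phi_S(\zeta,\lambda)=E\sup_{s\in S}[Y(s)-\lambda s]+\text{const},\qquad Y(s)\equiv\sup_\alpha\big[u_\alpha+B_\alpha(s)-B_\alpha(M)/2\big],$$

where the constant does not depend on $S$.

For $s'<s$, the difference $Y(s)-Y(s')$ has the form in Lemma 3.2, with

$$D_\alpha=\tfrac12[B_\alpha(s)-B_\alpha(s')],\qquad A_\alpha=u_\alpha+\tfrac12B_\alpha(s')-\tfrac12[B_\alpha(M)-B_\alpha(s)].$$

So Lemma 3.3 applies with $r=b=1$ and $\pi(s)=s$. It gives $\Phi_{[0,M]}-\Phi_{S_k}\le\eta_k(1,\lambda)$. Letting $M\to\infty$ proves (c), by monotone convergence.

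Each $\zeta\in\mathscr Z$ is admissible in (b) for large $k$. Thus (b) and (c) give $e_k\uparrow e$.

Finally, let $\tilde g\equiv\sup_{k<\infty}g_k$. Since the $g_k$ increase with $k$, it is concave and nondecreasing. By (3.3),

$$\sup_m[\tilde g(m)-\lambda m]=e(\lambda)\le\Phi(0,\lambda)=1/(2\lambda).$$

Hence $\tilde g$ is finite. Concave duality then gives $\tilde g(m)=\inf_{\lambda>0}[\lambda m+e(\lambda)]=g(m)$ for $m>0$. $\square$

PROOF OF PROPOSITION 3.1. Put $N\equiv rd$, $a\equiv e^{-m}$ and $T\equiv\{s\in[0,\infty)^r:\|s\|_1\le N(1-a)\}$. For $s\in T$ let

$$I(s)\equiv(0,1-s/N]\ \text{ if }r=1,\qquad I(s)\equiv(s^{(2)}/N,\,1-s^{(1)}/N]\ \text{ if }r=2,$$

and let $\pi(s)\equiv N\log(1/|I(s)|)$. The members of $\mathscr C_r(a)$ are the boxes $C=\prod_{i\le d}I(s_i)$ with $\sum\pi(s_i)\le Nm$.

On $T^d$, the field $Z\equiv\sqrt N\,W(C)/|C|^{1/2}$ has covariance $N\prod_i\rho(s_i,s_i')$, where

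$$\rho(s,s')\equiv\frac{|I(s)\cap I(s')|}{(|I(s)||I(s')|)^{1/2}}\ge1-\frac{\|s-s'\|_1}{Na}.$$

Give the $i$th argument of $Z$ the two values $s$ and $s'$, and regard the results as fields in the other arguments. Their half-sum and half-difference are uncorrelated, and so independent. The half-difference has variance $N(1-\rho(s,s'))/2$.

Now maximize $Z-\lambda\sum_{j\ne i}\pi(s_j)$ over any fixed set of values of the other arguments. By Lemma 3.2, the result, as a process in $s_i$, satisfies the hypothesis of Lemma 3.3 with $b=2/a$. So does $\pi$. Applying that lemma for $i=1,\dots,d$ in turn gives, for large $d$,

$$E\sup_{T^d}\Big[Z-\lambda\sum\pi(s_i)\Big]\le E\max_{S_k^N}\Big[Z-\lambda\sum\pi(s_i)\Big]+d\,\eta_k(2/a,\lambda).\tag{a}$$

Keep $k$ fixed. On $S_k^r$ we have, uniformly,

$$\log\rho(s,s')=-\|s-s'\|_1/2N+O(N^{-2}),\qquad\pi(s)=\|s\|_1+O(N^{-1}).$$

Thus the covariances of $Z$ and $X_N$ on $S_k^N$ differ by $O(1)$.

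We use Chatterjee's (2005) form of the Sudakov–Fernique inequality. If two Gaussian vectors of length $L$ have equal means, and their covariances differ by at most $\delta$, then their expected maxima differ by at most $2\sqrt{\delta\log L}$. Hence, on any subset of $S_k^N$, replacing $Z$ by $X_N$ costs $O(\sqrt N)$.

Denote the left side of (3.1) by $R_d$. It follows that, for $0<m'<m$ and $\lambda>0$,

$$g_k(m')\le\liminf R_d\le\limsup R_d\le\lambda m+e_k(\lambda)+\eta_k(2/a,\lambda).$$

Let $k\to\infty$ and use Lemma 3.4. Then let $m'\uparrow m$ and minimize over $\lambda$. This proves (3.1).

For $r=1$ we have $R_d=M_d(\infty,m)/d$. By Lemma 3.1, this does not exceed its limit. $\square$

PROOF OF INEQUALITY 1.1. The variables $W(C)/|C|^{1/2}$ have variance one. So (1.14) follows from Gaussian concentration and the last assertion of Proposition 3.1. The supremum has variance at most one, so (3.1) rules out a smaller constant. $\square$

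PROOF OF PROPOSITION 1.1. For $\mu>0$ let $S\equiv\sup_s[B(s)-\mu s]$, attained at $\sigma$. Then $S$ is exponential with mean $1/(2\mu)$. Differentiation in $\mu$ gives $E\sigma=1/(2\mu^2)$, and so $EB(\sigma)=1/\mu$.

For the lower bound in (1.11) we optimize one coordinate at a time, in the spirit of Doerr (2014). With $C=\prod(0,1/u_i]$, the field $V(u)\equiv W(C)/|C|$ is a Brownian sheet on $[1,\infty)^d$. Start at $(1,\dots,1)$, and at step $i$ increase $u_i$.

As a function of the increase $s$ in $\prod u_j$, the increment of $V$ at step $i$ is a standard Brownian motion $B$. It is independent of the earlier steps, because it alone uses noise with $i$th coordinate above $1$. Choose $s$ to maximize $B(s)-\mu\sqrt d\,s$. By scaling and the law of large numbers, after $d$ steps

$$1/|C|\to_p1+1/(2\mu^2)\equiv e^{m'},\qquad V/\sqrt d\to_p1/\mu=\sqrt{2(e^{m'}-1)}.$$

Since $W(C)/|C|^{1/2}=V|C|^{1/2}$, Proposition 3.1 gives $g(m)\ge\sqrt{2(1-e^{-m'})}$ for every $m'<m$.

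For the upper bound take $\mu=(2m)^{-1/2}$, $\zeta=\gamma1_{(v,1]}$ and $\lambda=\mu-\bar\zeta/2$. Let $c_j$ be the squared norm of the $j$th Wiener chaos component of $S$, and put $\phi(u)\equiv\sum c_ju^j$. Then $E\operatorname{Var}(S\mid B_1)=\phi(1)-\phi(v)$. Using $\log x\le x-1$ after centering $S$ given $B_1$, we find, as $\gamma\downarrow0$,

$$g(m)\le\sqrt{2m}+\frac\gamma2\int_v^1[\phi'(u)-m-\log u]\,du+O(\gamma^2).\tag{a}$$

The Malliavin derivative of $S$ is $s\mapsto1\{\sigma>s\}$. Hence $\phi'(1)=E\sigma=m$. Also $\phi''(1)=\infty$, since a nonconstant indicator has no square integrable Malliavin derivative (Nualart, 2006, Proposition 1.2.6). So the integral in (a) is negative for $v$ near $1$. This proves (1.11).

With the same $\zeta$ and any $\lambda$, apply Jensen's inequality in $B_1$ and let $v\downarrow0$. This gives

$$g(m)\le\lambda m+\gamma^{-1}\log(1+\gamma/2\lambda)+\gamma/2.$$

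The choice $\lambda=1/m$, $\gamma=\sqrt{2\log m}$ yields the upper half of (1.12). Proposition 3.1 with $d=1$ shows that $g(m)$ is at least the expected maximum of an Ornstein–Uhlenbeck process on $[0,m]$. That is asymptotic to $\sqrt{2\log m}$ (Darling and Erdős, 1956).

Finally, $g$ is concave, nondecreasing and unbounded, so it is strictly increasing. It is continuous at $0$ by (1.11). Maximizing in

$$\sqrt{2t(1-t)}\le G(t)<\sqrt{2t\log(1/t)},\qquad0<t<1,$$

gives (1.13). $\square$

## 4. Proof of the theorems.

We recall some standard facts about a suitably measurable class $\mathscr A$ of VC dimension at most $V$. For $\varepsilon\le1/2$, it has an $\varepsilon$-net for $|A\triangle A'|$ with at most $\exp(KV\log(1/\varepsilon))$ elements (Haussler, 1995). Furthermore

$$E\|U_n\|_{\mathscr A}\le K\sqrt{Vt}\quad\text{if all members lie in one set of volume }t,\tag{4.1}$$

$$E\|U_n\|_{\mathscr A}\le K\sqrt{Vt\log(1/t)}+KVn^{-1/2}\log(1/t)\quad\text{if all }|A|\le t\le1/2;\tag{4.2}$$

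see van der Vaart and Wellner (1996, Theorem 2.14.1) and Giné and Koltchinskii (2006). Letting $n\to\infty$ gives the corresponding bounds for $U$.

Next, suppose that all $|A|\le t$. Let $Z$ be $\sup_{\mathscr A}U_n$ or $\|U_n\|_{\mathscr A}$, and let $v\ge t+2n^{-1/2}EZ$. Bousquet's (2002) inequality gives

$$P(Z\ge EZ+x)\le\exp\Big(-\frac{x^2}{2v}\,\psi\Big(\frac x{v\sqrt n}\Big)\Big),\qquad\operatorname{Var}Z\le v.\tag{4.3}$$

PROOF OF THEOREM 1.1. Assume that $w\le1$, and put $N\equiv rd$. We begin with $U$.

By Proposition 3.1 and concentration, the supremum of $W(C)/(N|C|)^{1/2}$ over $\mathscr C_r(e^{-m})$ tends to $g(m)$ in probability. Since $g$ is strictly increasing, so does the supremum over any shell $e^{-m}\le|C|\le e^{-m'}$ with $m'<m$.

Cut $\mathscr C_r(a)$ into finitely many shells, on each of which $w(t)t^{1/2}$ and $g(\log(1/t))$ vary little. Boxes with $|C|<a$ are controlled by (4.2), and $\|W-U\|_{\mathscr C_r}=O_p(1)$. Refining the shells and then letting $a\downarrow0$, we get

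$$N^{-1/2}\sup_{\mathscr C_r}w(|C|)U(C)\to_p\max wG.\tag{a}$$

The supremum has variance at most one, so the means converge as well.

We pass to $U_n$ through a smooth maximum, as in Chernozhukov, Chetverikov and Kato (2014). Let $C_1,\dots,C_L$ be an $\varepsilon$-net of $\mathscr C_r$ with $\log L\le KN\log(1/\varepsilon)$. The differences $C\setminus C'$ form a class of VC dimension at most $KN$. Let $\omega$ be the modulus of continuity of $w$. By (4.1) and (4.2), restriction to the net changes the expected supremum, for $\pm U_n$ or for $U$, by at most

$$K\sqrt N\Big[\omega(\varepsilon)+\sqrt{\varepsilon\log(1/\varepsilon)}+\sqrt{N/n}\,\log(1/\varepsilon)\Big].\tag{b}$$

The vector $Y\equiv(\pm w(|C_j|)U_n(C_j))_{j\le L}$ is a sum of $n$ independent centered vectors $Y_i$ with $\|Y_i\|_\infty\le n^{-1/2}$. Let $Y'$ be an independent centered Gaussian vector with the same covariance. The function

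$$F(y)\equiv\beta^{-1}\log\sum_je^{\beta y_j}$$

is within $\beta^{-1}\log L$ of $\max y_j$. The absolute values of its third partial derivatives sum to at most $6\beta^2$. With derivatives evaluated at $\sqrt tY+\sqrt{1-t}Y'$, Gaussian integration by parts gives

$$\frac d{dt}EF(\sqrt tY+\sqrt{1-t}Y')=\frac12\sum_{i=1}^nE\big[t^{-1/2}\nabla F\cdot Y_i-\langle\nabla^2F,\operatorname{Cov}Y_i\rangle\big].$$

Expand the $i$th summand about the point obtained by deleting $Y_i$. The gradient term has mean zero, the Hessian terms cancel, and the remainder is at most $K\beta^2n^{-3/2}$. Taking $\beta=\sqrt N(n/N)^{1/6}$, we find

$$|E\max Y-E\max Y'|\le\frac{\log L}\beta+\frac{K\beta^2}{\sqrt n}\le K\sqrt N\,(N/n)^{1/6}\log(1/\varepsilon).\tag{c}$$

Let $n\to\infty$ and then $\varepsilon\downarrow0$ in (a), (b) and (c). This shows that the means in (1.8) converge. By the Efron–Stein inequality, the supremum in (1.8) has variance at most one, so the convergence holds in $L^2$.

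Taking $w=1$ gives (1.9). Approximating $t^{-1/2}1_{[a,1]}(t)$ from above and below by continuous functions gives (1.10). $\square$

The remaining theorems rest on two geometric lemmas. In both, $a=e^{-\ell}$ is small and $H\equiv H(d,a)=\ell+2d\log\ell$. The first is a version, with exact leading constants, of the test box constructions used by Litvak and Livshyts (2022) and their predecessors.

LEMMA 4.1. *For $0<\varepsilon\le1$ there is a family of at most $\exp(H+K_\varepsilon d)$ pairs of boxes $C^-\subset C^+$, with $|C^+|\le e^{4\varepsilon}|C^-|$, such that each $C\in\mathscr C_2(a)$ lies between the members of some pair. The constant $K_\varepsilon$ depends only on $\varepsilon$.*

PROOF. Let $\delta\equiv\varepsilon/d$. For a side $I$ of $C$, put

$$j\equiv\lceil\delta^{-1}\log(1/|I|)\rceil+1,\qquad y\equiv e^{-j\delta}.$$

Then $e^\delta y\le|I|\le e^{2\delta}y$. So $I$ contains an interval $I^-$ of length $y$ whose left endpoint is a multiple of $\delta y$. Extending $I^-$ by $(e^{2\delta}-1)y$ at each end, within $(0,1]$, gives $I^+\supset I$ of length at most $e^{4\delta}y$.

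Given $j$, there are at most $1+(1-y)/(\delta y)\le2j/y$ choices of $I^-$. The $d$ integers $j$ have sum at most $dA$, where $A\equiv\ell/\varepsilon+2$. They can therefore be chosen in at most $(eA)^d$ ways, and their product is at most $A^d$. The number of pairs is thus at most $(2eA^2)^de^{\ell+2\varepsilon}$. $\square$

LEMMA 4.2. *There is a probability measure $\nu$ on the boxes of volume $a$ such that, for every box $C$ of volume $a$,*

$$\nu\{C':|C\cap C'|\ge a\ell^{-4}\}\le e^{-(1-o(1))H}.\tag{4.4}$$

*Here $o(1)\to0$ as $a\to0$, uniformly in $d$ and $C$.*

PROOF. Let $C'=\prod I_i'$ have side lengths $e^{-\sigma_i'}$, with $\sigma'$ uniform on

$$\Big\{\sigma':\sigma_i'\ge\ell/2d,\ \sum\sigma_i'=\ell\Big\}.$$

Given the lengths, place the sides independently and uniformly in $(0,1]$. Let $C=\prod I_i$ have side lengths $e^{-\sigma_i}$, and put $\rho\equiv4\log\ell$.

On the event in (4.4), the nonnegative numbers

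$$z_i\equiv\log\big(|I_i||I_i'|/|I_i\cap I_i'|^2\big)$$

have sum at most $2\rho$. Since $|\sigma_i-\sigma_i'|\le z_i$, we have $\|\sigma-\sigma'\|_1\le2\rho$. Comparing volumes in the first $d-1$ coordinates shows that this has probability at most $(8\rho/\ell)^{d-1}$.

Let $y_i$ be the difference of the left endpoints of $I_i'$ and $I_i$, divided by $|I_i'|$. On the event in (4.4), $|y_i|\le e^{z_i}-1$. Thus $y$ lies in the set $\{\sum\log(1+|y_i|)\le2\rho\}$, whose volume is at most $e^{2\rho}(4\rho)^d/d!$. Given $\sigma'$, the density of $y$ is at most

$$a\Big/\prod(1-e^{-\sigma_i'})\le a(1+2d/\ell)^d.$$

So the probability in (4.4) is at most

$$e^{2\rho-\ell}(8e\rho/\ell)^{2d-1}(1+\ell/2d)^d.$$

Finally, $d\log(1+\ell/2d)\le\sqrt{d\ell}\le H/\sqrt{\log\ell}$, and $\rho+d\log\rho=o(H)$. $\square$

PROOF OF THEOREM 1.2. Note that $H\to\infty$, $d=o(H)$ and $H=O(na)$.

For the upper bound, fix $b>b_c$ and $\eta>0$. Take a pair from Lemma 4.1 that encloses some member of $\mathscr C_2(a)$, and let $t\equiv|C^-|\ge ae^{-4\varepsilon}$. If $\varepsilon$ is small, Bennett's inequality gives, for some $\delta>0$ and all large $n$,

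$$P\big(|U_n(C^-)|>b\sqrt{tH}\big)\le2\exp\Big(-\tfrac12b^2H\,\psi\big(b\sqrt{H/nt}\big)\Big)\le2e^{-(1+\delta)H}.\tag{a}$$

Let $Z$ be the supremum of $|U_n(C\setminus C^-)|$ over the boxes $C$ between $C^-$ and $C^+$. These differences lie in one set of volume at most $K\varepsilon t$. By (4.1), $EZ\le K\sqrt{d\varepsilon t}=o(\sqrt{tH})$. For large $n$ we may therefore use (4.3) with $v=K\varepsilon t$. Since $\psi$ decreases and $x\psi(x)\to\infty$, a small enough $\varepsilon$ gives

$$P(Z>\eta\sqrt{tH})\le e^{-2H}.\tag{b}$$

Sum (a) and (b) over the pairs, of which there are at most $e^{(1+o(1))H}$. With probability tending to one, the left side of (1.16) is then at most $b+\eta$.

For the lower bound, fix $0<b'<b<b_c$. Take a maximal family $\mathscr B$ of boxes of volume $a$ whose pairwise intersections have volume less than $a\ell^{-4}$. By Lemma 4.2, its size $L$ is at least $e^{(1-o(1))H}$. Put $\theta\equiv b\sqrt{H/na}$, which is bounded, and for $C\in\mathscr B$ let

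$$\Lambda_C\equiv\prod_{i=1}^n\big[1+\theta(1_C(\xi_i)-a)\big],\qquad A_C\equiv\{U_n(C)\ge b'\sqrt{aH},\ \Lambda_C\le L\}.$$

Under the law with density $\Lambda_C$, the variable $U_n(C)$ has mean $(1-a)b\sqrt{aH}$ and variance $O(a)$. Under the same law, $\log\Lambda_C$ has variance $O(H)$ and mean at most

$$na\,h(1+\theta)+n\theta^2a^2=\big[\tfrac12b^2\psi(\theta)+o(1)\big]H\le(1-\delta)H$$

for some $\delta>0$. Hence $V\equiv L^{-1}\sum_C\Lambda_C1_{A_C}$ has $EV\to1$.

For $C\ne C'$,

$$E\Lambda_C\Lambda_{C'}=\big[1+\theta^2(|C\cap C'|-a^2)\big]^n\le\exp(b^2H\ell^{-4}).$$

The diagonal terms contribute at most $1$ to $EV^2$, so $EV^2\le e^{o(H)}$. By the Cauchy–Schwarz inequality, $Z\equiv\max_{\mathscr B}U_n$ satisfies

$$P(Z\ge b'\sqrt{aH})\ge e^{-o(H)}.$$

In view of (4.3), this forces $\liminf EZ/\sqrt{aH}\ge b'$. The variance bound in (4.3) then gives $Z/EZ\to_p1$. Let $b'\uparrow b_c$. $\square$

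PROOF OF THEOREM 2.1. Put $\ell_0\equiv\log(n/d)$ and $H_0\equiv\ell_0+2d\log\ell_0$. Then $H_0$ is asymptotic to the denominator in (2.2). Also $d=o(H_0)$ and $H_0\le3d\ell_0$.

Apply Lemma 4.1 with $a=d/n$. For $x\ge1$, an empty box of volume at least $xH_0/n$ contains the interior of some $C^-$ of volume at least $e^{-4\varepsilon}xH_0/n$. Thus

$$P(n\Delta_n\ge xH_0)\le\exp\big(H_0+K_\varepsilon d-e^{-4\varepsilon}xH_0\big).\tag{a}$$

This gives the upper bound, and uniform integrability.

For the lower bound, fix $0<\varepsilon<1$. Replace the sample by a Poisson process of intensity $n'\equiv(1+\varepsilon)n$, which can be made to contain it with probability tending to one. Let $\Delta$ be its dispersion. Put

$$a=e^{-\ell}\equiv(1-\varepsilon)H_0/n,\qquad m\equiv n'a=(1-\varepsilon^2)H_0.$$

Then $\ell\sim\ell_0$ and $H(d,a)\sim H_0$. With $\nu$ from Lemma 4.2, the variable $V\equiv e^m\nu\{C:C\text{ is empty}\}$ has mean one. For large $n$,

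$$EV^2=\iint e^{n'|C\cap C'|}\,d\nu\,d\nu\le e^{m\ell^{-4}}+e^{-\varepsilon^2H_0/2}\le e^{2m\ell^{-4}}.$$

Hence $Z\equiv\max\{\ell,\log(1/\Delta)\}$ satisfies

$$P(Z=\ell)\ge\exp(-2m\ell^{-4}).\tag{b}$$

The right side may be small when $d$ is large, but in that case $Z$ is sharply concentrated. Choose an empty box of volume $e^{-Z}\le a$, and let $D_yZ\ge0$ be the change in $Z$ when a point $y$ is added. If $y$ is outside the box, then $D_yZ=0$.

If $y$ is inside, let $T\le1/2$ be its smallest distance to a face, relative to the corresponding side length. Moving that face up to $y$ shows that $D_yZ\le-\log(1-T)\le2T$. For $y$ uniform in the box, $2T$ is the minimum of $d$ independent uniform variables. Therefore

$$n'\int(D_yZ)^2\,dy\le2m/d^2.\tag{c}$$

Wu's (2000) logarithmic Sobolev inequality for the Poisson process states that

$$\operatorname{Ent}(e^F)\le E\Big[e^F\,n'\int h(e^{D_yF})\,dy\Big],$$

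where $\operatorname{Ent}(Y)\equiv EY\log Y-EY\log EY$. Take $F=-\theta Z$ with $\theta>0$. Since $h(e^x)\le x^2/2$ for $x\le0$, (c) gives

$$\operatorname{Ent}(e^{-\theta Z})\le(\theta^2m/d^2)\,Ee^{-\theta Z}.$$

Integration in $\theta$ yields $E\exp(-\theta(Z-EZ))\le\exp(\theta^2m/d^2)$, and hence

$$P(Z\le EZ-x)\le\exp(-x^2d^2/4m)\quad\text{for }x\ge0.\tag{d}$$

Comparing (b) and (d), we obtain

$$0\le EZ-\ell\le\frac{\sqrt8\,m}{d\ell^2}\le\frac{9\ell_0}{\ell^2}\to0.$$

Since $Z\ge\ell$, it follows that $Z-\ell\to_p0$. Thus $n\Delta_n\ge(1-\varepsilon-o_p(1))H_0$. Together with (a), this proves (2.2). $\square$
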